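# On Probabilistic Constraints That Are Convex Only in the Positive Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a decreasing event, we decompose a normal distribution with nonnegative correlations into normal distributions on increasing straight lines, each of which gives the event the same probability. It follows that, for two decreasing sets whose probabilities sum to at least 1, the midpoint form of Ehrhard's inequality remains true when only comparable points are averaged. As a consequence, a joint probabilistic constraint is convex at every level $p\ge 1/2$, in every dimension, if its right-hand sides are increasing functions of such a normal vector and are convex merely along nonnegative directions. Neither the level $1/2$ nor the sign condition on the correlations can be relaxed. For a normal copula and a smooth marginal law, we also determine exactly which levels $p\ge1/2$ guarantee concavity of the distribution function for all dimensions and all nonnegative correlations.

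## 1 Introduction

A probabilistic constraint requires a system of random inequalities to hold jointly with probability at least $p$. We study the problem

$$
\begin{aligned}
&\min f(x)\\
&\text{subject to}\\
&G(x)=\mathbf P\big(g_i(x)\ge\beta_i,\ i=1,\dots,m\big)\ge p,\qquad x\in D,
\end{aligned}\tag{1.1}
$$

where $f$ is convex, $D\subset\mathbb R^d$ is convex, and the $g_i:\mathbb R^d\to\mathbb R$ are concave. The question is for which random vectors $\beta$ this is a convex program.

Prékopa [17] approached the question through *concavity in the positive direction*, that is, concavity between points that are ordered coordinatewise. One of his results is convexity for $p\ge1/2$ when $\beta$ is bivariate normal with nonnegative correlation. His later theory of logarithmic concavity [18] removed both restrictions. It covers every $\beta$ whose components are convex functions of a normal vector. We show that convexity in the positive direction is enough, and that in this wider setting the two restrictions of [17] are exactly the right ones.

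Inequalities between vectors are coordinatewise, and $y,y'$ are *comparable* if $y\le y'$ or $y'\le y$. The standard normal density and distribution function are $\phi$ and $\Phi$. For $\kappa>0$ put

$$
M_\kappa(s,t)=-\frac1\kappa\log\frac{e^{-\kappa s}+e^{-\kappa t}}2,\qquad M_0(s,t)=\frac{s+t}2 .
$$

These means are nonincreasing in $\kappa$, and they are applied to vectors coordinatewise. Call $\psi:\mathbb R\to\mathbb R$ *$\kappa$-convex* if $\psi(M_\kappa(s,t))\le(\psi(s)+\psi(t))/2$ for all $s,t$. For smooth $\psi$ this means $\psi''+\kappa\psi'\ge0$.

We consider right-hand sides

$$
\beta_i=Q_i(\xi)+\eta_i,\qquad i=1,\dots,m,\tag{1.2}
$$

under the following assumptions.

- **A.1.** $X=(X_1,\dots,X_n)$ is a normal vector with standard marginals and nonnegative correlations. The vector $\eta$ is independent of $X$ and normal, with arbitrary mean and covariance. Both distributions may be singular.
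- **A.2.** $\xi_j=\psi_j(X_j)$, where the $\psi_j$ are nondecreasing and $\kappa$-convex for some $\kappa\ge0$.
- **A.3.** Each $Q_i:\mathbb R^n\to\mathbb R$ is continuous, nondecreasing, and *convex in the positive direction*: it is convex on every segment with comparable endpoints.

Every normal vector $\xi$ with nonnegative covariances is covered, with $\kappa=0$.

Assumption A.3 holds for nondecreasing convex functions, and for smooth nondecreasing functions with nonnegative second partial derivatives. It is preserved by sums and maxima. Unlike convexity, it is also preserved by products of nonnegative factors, because a product of nonnegative nondecreasing convex functions of one variable is convex. Thus it holds for every polynomial with nonnegative coefficients in the variables $(y_j-c_j)_+$.

Our main result for (1.1) is that, under A.1–A.3, **the set $\{G\ge\Phi(\kappa)\}$ is convex and $G$ is concave on it** (Theorem 5). For $\kappa=0$ the level is $1/2$, and even $\Phi^{-1}\circ G$ is concave. The level does not depend on $d$, $m$, $n$ or the correlations. Convexity can fail at every $p<1/2$, and with one negative correlation it can fail at every $p<1$ (Theorem 6).

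The result follows from a strengthened Ehrhard inequality for decreasing sets (Theorems 2 and 3). This in turn rests on a decomposition into increasing lines (Theorem 1). Section 7 returns to the nutrition problem of [17], where the marginals are known and the correlations are not.

**Earlier work.** The theorems of Prékopa [18] and Borell [1] give convex feasible sets at all levels. By Theorem 6, our class of constraints therefore cannot be brought under them by a change of the random variables. Ehrhard's inequality [4], its extension to Borel sets [2], and its recent versions for Student and other radial measures [3, 9] all use the full Minkowski combination of two sets. Eventual convexity results [8, 12, 19, 20] treat independent components, elliptical or related laws, or particular copulas, with thresholds that depend on the data.

Reduction to one-dimensional measures is the localization method of Lovász and Simonovits [15]. We use Eldan's stochastic version [5]. The idea of steering that process so as to preserve a constraint is due to Klartag [10] and to Lee and Vempala [13]. Eldan, Koehler and Zeitouni [6] use it to preserve an expectation while reducing a matrix to rank one. The new point here is that, for a decreasing event, the process can also preserve the signs of the covariances. Interpolation restricted to ordered pairs also occurs in Lorentzian optimal transport [14].

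## 2 Preliminary Lemmas

A *lower set* is a Borel set $A\subset\mathbb R^n$ such that $y\in A$ and $y'\le y$ imply $y'\in A$. It is *proper* if it is neither empty nor the whole space.

**LEMMA 1** *Let $X$ be normal with covariance matrix $S$. Suppose that $S$ is positive definite, or has nonnegative entries and a positive diagonal. There is a vector $v$ with positive coordinates such that, for every proper lower set $A$, the function $s\mapsto\mathbf P(X\in A+sv)$ has a positive derivative and maps $\mathbb R$ onto $(0,1)$. Moreover $\mathbf P(X\in\partial A)=0$.*

PROOF. In both cases the range of $S$ contains a vector with positive coordinates; in the second case $S\mathbf 1$ is one. Normalize it so that $v=Sw$ with $w^{\mathsf T}Sw=1$. Then $r=w^{\mathsf T}(X-\mathbf EX)$ is standard normal and independent of $Z=X-rv$.

Each line $z+\mathbb Rv$ meets $\partial A$ in exactly one point $z+\rho(z)v$. It lies in $A$ before that point and outside $A$ after it. Hence $\partial A$ has probability zero and

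$$
\mathbf P(X\in A+sv)=\mathbf E\,\Phi(\rho(Z)+s).\qquad\square
$$

In the next two lemmas $s,t\in[-\infty,\infty]$. The case $a=b$ of the first appears in [7, Lemma 3.2].

**LEMMA 2** *Let $a,b$ be real and $u=(a+b)/2\ge0$. Suppose that $(r+r')/2\le u$ for all real $r<s$ and $r'<t$. Then*

$$
\frac{\Phi(s)}{\phi(a)}+\frac{\Phi(t)}{\phi(b)}\le\frac{\Phi(a)}{\phi(a)}+\frac{\Phi(b)}{\phi(b)}.\tag{2.1}
$$

PROOF. The hypothesis gives $t\le2u-s$. So the left side is at most $J(s)$, where

$$
J(s)=\frac{\Phi(s)}{\phi(a)}+\frac{\Phi(2u-s)}{\phi(b)},\qquad J'(s)=\frac{\phi(s)}{\phi(a)}\big(1-e^{2u(s-a)}\big).
$$

Since $u\ge0$, the maximum of $J$ on $[-\infty,\infty]$ is $J(a)$. $\square$

**LEMMA 3** *Let $u\ge\kappa>0$. Suppose that $M_\kappa(r,r')\le u$ for all real $r<s$ and $r'<t$. Then $\Phi(s)+\Phi(t)\le2\Phi(u)$.*

PROOF. Put $T(x)=\Phi(\kappa^{-1}\log x)$ on $[0,\infty]$ and $w=e^{-\kappa u}$. We are given $e^{-\kappa s}+e^{-\kappa t}\ge2w$, and must show that $T(e^{-\kappa s})+T(e^{-\kappa t})\ge2T(w)$. As $T$ is increasing, it suffices to prove

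$$
T(w-h)+T(w+h)\ge2T(w),\qquad0\le h\le w.\tag{2.2}
$$

The derivative $T'(x)$ is a constant multiple of $\exp\big(-(\log x+\kappa^2)^2/(2\kappa^2)\big)$. For $0\le h<w$,

$$
\big(\log(w-h)+\kappa^2\big)+\big(\log(w+h)+\kappa^2\big)\le2\kappa(\kappa-u)\le0 .
$$

The first bracket is the smaller one, so it has the larger absolute value. Thus $T'(w+h)\ge T'(w-h)$, and (2.2) follows by integration. $\square$

## 3 Decomposition of the Normal Distribution into Increasing Lines

In this section and the next, $X$ is a normal vector with any mean $\mu$. Its covariance matrix $\Sigma$ has nonnegative entries and a positive diagonal. We write $\gamma$ for its law and $\preceq$ for the positive semidefinite order.

**THEOREM 1** *Let $A$ be a lower set with $\gamma(A)=\Phi(u)$, where $u$ is real. There are random vectors $Y,\theta$ and a standard normal variable $r$, independent of $(Y,\theta)$, such that*

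1. *$Y+r\theta$ has law $\gamma$;*
2. *$\theta\ge0$ and $\theta\theta^{\mathsf T}\preceq\Sigma$ almost surely;*
3. *$\sup\{s:Y+s\theta\in A\}=u$ almost surely.*

PROOF. Suppose first that $\Sigma$ is positive definite. For $y\in\mathbb R^n$ and positive definite $S$, let $h(y,S)$ be the probability of $A$ under $N(y,S)$. This function is smooth. Its derivative with respect to $S$, in the direction of a symmetric matrix $E$, is given by the heat equation

$$
D_Sh[E]=\tfrac12\operatorname{tr}\big(E\,\nabla_y^2h\big).\tag{3.1}
$$

Since $A$ is a lower set, $\nabla_yh\le0$. By Lemma 1, $\nabla_yh\ne0$. We may therefore define the smooth functions

$$
q=\frac{-\nabla_yh}{(\nabla_yh^{\mathsf T}S\,\nabla_yh)^{1/2}}\ge0,\qquad w=Sq,\qquad V=(I-wq^{\mathsf T})S^{1/2}.
$$

From $q^{\mathsf T}w=1$ we get

$$
q^{\mathsf T}V=0,\qquad VV^{\mathsf T}=S-ww^{\mathsf T}.\tag{3.2}
$$

Let $W_t$ be a standard Brownian motion in $\mathbb R^n$, and consider the system

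$$
dY_t=V_t\,dW_t,\qquad dS_t=-(S_t-w_tw_t^{\mathsf T})\,dt,\qquad Y_0=\mu,\quad S_0=\Sigma,\tag{3.3}
$$

with coefficients evaluated at $(Y_t,S_t)$.

*Existence and convergence.* The coefficients are locally Lipschitz, so a solution exists up to an explosion time. Before that time $S_t$ is nonincreasing in the order $\preceq$, and

$$
S_t=e^{-t}\Sigma+\int_0^te^{s-t}w_sw_s^{\mathsf T}\,ds.\tag{3.4}
$$

Hence $e^{-t}\Sigma\preceq S_t\preceq\Sigma$. The local martingale $Y_t$ has the bounded quadratic variation $\Sigma-S_t$, so it has a finite limit at the explosion time. That time is therefore infinite, and $(Y_t,S_t)$ converges almost surely to a limit $(Y,S_\infty)$.

*The entries of $S_t$ remain nonnegative.* Let $N_t$ be the largest negative part of an entry of $S_t$, and let $\sigma=\max_i\Sigma_{ii}^{1/2}$. By (3.2), every coordinate of $w_t$ has absolute value at most $\sigma$. Since $q_t\ge0$, every coordinate of $w_t=S_tq_t$ is at least $-N_t\|q_t\|_1$. So every entry of $w_tw_t^{\mathsf T}$ is at least $-\sigma N_t\|q_t\|_1$. As $\Sigma$ has nonnegative entries, (3.4) gives

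$$
N_t\le\sigma\int_0^t\|q_s\|_1N_s\,ds .
$$

Gronwall's inequality, applied to each path, shows that $N_t=0$ for all $t$.

*The limit has rank at most one.* We have $|w|^2=q^{\mathsf T}S^2q\le\lambda_{\max}(S)$. Taking traces in (3.3) gives

$$
\int_0^\infty\big(\operatorname{tr}S_t-\lambda_{\max}(S_t)\big)\,dt\le\operatorname{tr}\Sigma .
$$

The integrand is nonnegative and converges, so its limit is zero. Thus $S_\infty$ has rank at most one. Its entries are nonnegative, so $S_\infty=\theta\theta^{\mathsf T}$ with $\theta_i=(S_\infty)_{ii}^{1/2}$. This proves assertion 2.

*The mixture is $\gamma$.* By Itô's formula, every smooth solution $k$ of (3.1) satisfies

$$
dk(Y_t,S_t)=\nabla_yk^{\mathsf T}V_t\,dW_t.\tag{3.5}
$$

For $k(y,S)=\exp(iz^{\mathsf T}y-z^{\mathsf T}Sz/2)$ this is a bounded martingale. Letting $t\to\infty$, we find that $Y+r\theta$, with $r$ an independent standard normal variable, has the characteristic function of $\gamma$. This proves assertion 1.

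*The probability of $A$ is preserved.* For $k=h$ the right side of (3.5) vanishes, by (3.2). Hence $h(Y_t,S_t)=\Phi(u)$ for all $t$. By assertion 1 and Lemma 1, the measure $N(Y,\theta\theta^{\mathsf T})$ almost surely gives no mass to $\partial A$. It is the weak limit of $N(Y_t,S_t)$, so it gives $A$ the probability $\Phi(u)$. Since $\theta\ge0$, the set $\{s:Y+s\theta\in A\}$ is a lower half-line, and its endpoint must be $u$. This proves assertion 3.

*Singular $\Sigma$.* Apply the result to $\Sigma+\varepsilon I$, obtaining $Y_\varepsilon,\theta_\varepsilon,u_\varepsilon$. Then $Y_\varepsilon+u_\varepsilon\theta_\varepsilon\in\partial A$, and $u_\varepsilon\to u$ as $\varepsilon\to0$ because $\gamma(\partial A)=0$. The pairs $(Y_\varepsilon,\theta_\varepsilon)$ have bounded second moments, so a subsequence converges in law.

The limit satisfies assertions 1 and 2, and $Y+u\theta\in\partial A$. Thus $Y+s\theta$ lies in the closure of $A$ for $s<u$, and outside the interior of $A$ for $s>u$. Almost surely it lies in $\partial A$ only for a null set of $s$. Assertion 3 follows. $\square$

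For any lower set $B$, put $s_B=\sup\{s:Y+s\theta\in B\}$, with $\sup\emptyset=-\infty$. Then

$$
\gamma(B)=\mathbf E\,\Phi(s_B).\tag{3.6}
$$

**REMARK 1** Theorem 1 gives $\gamma(A\cap B)=\mathbf E\min(\Phi(u),\Phi(s_B))\ge\gamma(A)\gamma(B)$. This is Pitt's theorem [16] that nonnegatively correlated normal variables are associated. Taking coordinate half-spaces for $A$ and $B$ shows that the sign condition on $\Sigma$ is necessary in Theorem 1.

## 4 Ehrhard's Inequality for Comparable Points

**THEOREM 2** *Let $A,B,C$ be lower sets such that $(y+y')/2\in C$ whenever $y\in A$ and $y'\in B$ are comparable. If $\gamma(A)\ge\Phi(a)$, $\gamma(B)\ge\Phi(b)$ and $a+b\ge0$, then*

$$
\gamma(C)\ge\Phi\Big(\frac{a+b}2\Big).
$$

Borell's theorem [2] requires all midpoints to lie in $C$. The present hypothesis is much weaker. For example, it holds with $A=B=C$ for every lower set, convex or not.

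PROOF. Put $u=(a+b)/2$ and suppose that $\gamma(C)<\Phi(u)$. The set $C$ contains $A\cap B$, which is nonempty, so $C$ is proper.

Translate all three sets by a small positive multiple of the vector $v$ of Lemma 1. The hypothesis on midpoints is preserved, and now

$$
\gamma(A)>\Phi(a),\qquad\gamma(B)\ge\Phi(b),\qquad\gamma(C)<\Phi(u).\tag{4.1}
$$

Next translate $C$ alone further in the direction $v$, until $\gamma(C)=\Phi(u)$. This enlarges $C$, so the hypothesis still holds.

Apply Theorem 1 to $C$. If $r<s_A$ and $r'<s_B$, then $Y+r\theta\in A$ and $Y+r'\theta\in B$. These points are comparable because $\theta\ge0$. Their midpoint therefore lies in $C$, and so $(r+r')/2\le s_C=u$.

By Lemma 2, inequality (2.1) holds almost surely with $s=s_A$ and $t=s_B$. Taking expectations and using (3.6), we get

$$
\frac{\gamma(A)}{\phi(a)}+\frac{\gamma(B)}{\phi(b)}\le\frac{\Phi(a)}{\phi(a)}+\frac{\Phi(b)}{\phi(b)}.
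$$

This contradicts the first two inequalities of (4.1). $\square$

**THEOREM 3** *Let $\kappa>0$ and suppose that $\Sigma_{ii}\le1$ for all $i$. Let $A,B,C$ be lower sets such that $M_\kappa(y,y')\in C$ whenever $y\in A$ and $y'\in B$ are comparable. If $u\ge\kappa$ and $\gamma(A)+\gamma(B)\ge2\Phi(u)$, then $\gamma(C)\ge\Phi(u)$.*

PROOF. Both $A$ and $B$ are nonempty, since $2\Phi(u)>1$. The mean $M_\kappa$ commutes with translations. If the conclusion fails, the translations of the preceding proof therefore allow us to assume

$$
\gamma(A)+\gamma(B)>2\Phi(u),\qquad\gamma(C)=\Phi(u).
$$

Apply Theorem 1 to $C$. Since $0\le\theta_i\le1$,

$$
M_\kappa(Y_i+r\theta_i,\,Y_i+r'\theta_i)=Y_i+\theta_iM_{\kappa\theta_i}(r,r')\ge Y_i+\theta_iM_\kappa(r,r').
$$

Hence $Y+M_\kappa(r,r')\theta\in C$ whenever $r<s_A$ and $r'<s_B$, and so $M_\kappa(r,r')\le u$. Lemma 3 and (3.6) now give $\gamma(A)+\gamma(B)\le2\Phi(u)$, a contradiction. $\square$

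For nested sets above the median we also obtain arbitrary weights. We do not know whether the nesting can be dropped in the following statement.

**THEOREM 4** *Let $0<\lambda<1$, and let $A\subset B$ be lower sets with $\gamma(A)=\Phi(a)$ and $\gamma(B)=\Phi(b)$, where $0\le a\le b<\infty$. Suppose that the lower set $C$ contains $(1-\lambda)y+\lambda y'$ whenever $y\in A$, $y'\in B$ and $y\le y'$. Then $\gamma(C)\ge\Phi((1-\lambda)a+\lambda b)$.*

PROOF. Apply Theorem 1 to $A$. Then $s_B\ge a$ and $s_C\ge(1-\lambda)a+\lambda s_B$. Define $T$ on $[\Phi(a),1]$ by

$$
T(\Phi(s))=\Phi((1-\lambda)a+\lambda s).
$$

Its derivative at $\Phi(s)$ is $\lambda\phi((1-\lambda)a+\lambda s)/\phi(s)$. The logarithmic derivative of this expression with respect to $s$ is $(1-\lambda)((1+\lambda)s-\lambda a)$, which is nonnegative for $s\ge a\ge0$. So $T$ is convex. By (3.6) and Jensen's inequality, $\gamma(C)\ge\mathbf E\,T(\Phi(s_B))\ge T(\Phi(b))$. $\square$

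## 5 Concavity Theorems for Probabilistic Constraints

We now allow constraints more general than (1.2). Let $K$ be a closed set of triples $(x,y,w)$, where $x\in\mathbb R^d$, $y\in\mathbb R^n$, and $w$ has the dimension of $\eta$. Consider the following two conditions.

- **K.1.** If $(x,y,w)\in K$ and $y'\le y$, then $(x,y',w)\in K$.
- **K.2.** If $(x,y,w)$ and $(x',y',w')$ belong to $K$ and $y,y'$ are comparable, then the segment joining the two triples lies in $K$.

Under A.3 both hold for

$$
K=\{(x,y,w):Q_i(y)+w_i\le g_i(x),\ i=1,\dots,m\}.
$$

They continue to hold if we add the requirement that $y$ belong to an arbitrary fixed closed lower set.

We use Ehrhard's inequality [4] in the following form. If $\eta$ is normal and $S,S'$ are closed convex sets with $\mathbf P(\eta\in S)\ge\Phi(t)$ and $\mathbf P(\eta\in S')\ge\Phi(t')$, then

$$
\mathbf P\big(\eta\in\tfrac12(S+S')\big)\ge\Phi\Big(\frac{t+t'}2\Big).\tag{5.1}
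$$

It is needed only when $\eta$ is present.

**THEOREM 5** *Assume A.1 and A.2. Let the closed set $K$ satisfy K.1 and K.2, and put $G(x)=\mathbf P((x,\xi,\eta)\in K)$. Then $\{x:G(x)\ge\Phi(\kappa)\}$ is closed and convex, and $G$ is concave on it. If $\kappa=0$, the set*

$$
\{(x,u):u\ge0,\ G(x)\ge\Phi(u)\}\tag{5.2}
$$

*is convex; that is, $\Phi^{-1}\circ G$ is concave on $\{G\ge1/2\}$.*

*In particular, under A.1–A.3, problem (1.1) with right-hand sides (1.2) is a convex program for every $p\ge\Phi(\kappa)$.*

PROOF. Write $\psi(y)=(\psi_1(y_1),\dots,\psi_n(y_n))$, and put

$$
S(x,y)=\{w:(x,\psi(y),w)\in K\},\qquad A_x=\{(y,t)\in\mathbb R^{n+1}:\Phi(t)\le\mathbf P(\eta\in S(x,y))\}.
$$

The sets $S(x,y)$ are closed and convex, and $A_x$ is a lower set by K.1. Let $\gamma$ be the law of $(X,X_0)$, where $X_0$ is a further independent standard normal variable. Its covariances are nonnegative, its variances equal 1, and $\gamma(A_x)=G(x)$.

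Let $\bar x=(x+x')/2$, and let $(y,t)\in A_x$ and $(y',t')\in A_{x'}$ be comparable. Then $\psi(y)$ and $\psi(y')$ are comparable, and

$$
\psi(M_\kappa(y,y'))\le\tfrac12\big(\psi(y)+\psi(y')\big).
$$

Using K.2 and then K.1, we obtain

$$
\tfrac12\big(S(x,y)+S(x',y')\big)\subset S(\bar x,M_\kappa(y,y')).
$$

By (5.1), the set on the right contains $\eta$ with probability at least $\Phi((t+t')/2)\ge\Phi(M_\kappa(t,t'))$. Thus

$$
M_\kappa\big((y,t),(y',t')\big)\in A_{\bar x}.\tag{5.3}
$$

Since $K$ is closed, $G$ is upper semicontinuous by Fatou's lemma. If $\kappa=0$, then (5.3) and Theorem 2 show that the closed set (5.2) contains the midpoint of any two of its points. It is therefore convex. As $\Phi$ is increasing and concave on $[0,\infty)$, the assertions about $G$ follow.

If $\kappa>0$, then (5.3) and Theorem 3 give $G(\bar x)\ge(G(x)+G(x'))/2$ whenever $G(x),G(x')\ge\Phi(\kappa)$. Hence the closed set $\{(x,s):\Phi(\kappa)\le s\le G(x)\}$ is convex, as required. $\square$

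**REMARK 2** Condition K.2 cannot be weakened. Suppose that there is no $w$, that $K$ is closed and satisfies K.1, and that (5.2) is convex for every normal $\xi$ with nonnegative covariances. Let $(x,y),(x',y')\in K$ with $y\le y'$, and take $\xi=y+r(y'-y)$ with $r$ standard normal.

Then $G(x)\ge\Phi(0)$ and $G(x')\ge\Phi(1)$, so $G((1-\lambda)x+\lambda x')\ge\Phi(\lambda)$ for $0\le\lambda\le1$. By K.1 and closedness, $(1-\lambda)(x,y)+\lambda(x',y')\in K$. Thus K.2 characterizes the monotone constraints for which (5.2) is always convex.

**REMARK 3** Let $\xi$ be normal with nonnegative covariances, let $Q$ satisfy A.3, and let $H$ be the distribution function of $Q(\xi)$. By Theorem 5, $\Phi^{-1}\circ H$ is concave on $\{H\ge1/2\}$.

Moreover, if $H(c)<1/2$, Theorem 2 (with any constant coordinates deleted) gives $H(c-s)<1-H(c+s)$ for all $s>0$. Integrating in $s$ shows that the mean of $Q(\xi)$, when it exists, is at least its smallest median. For convex $Q$ these two facts are due to Ehrhard [4] and Kwapień [11].

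## 6 Exactness of the Level and of the Sign Condition

**THEOREM 6** *In each of the following cases there are functions $Q_1,Q_2,Q_3$ satisfying A.3 for which $\{z\in\mathbb R^3:\mathbf P(Q_i(X)\le z_i,\ i=1,2,3)\ge p\}$ is not convex:*

1. *$0<p<1/2$, and $X$ consists of three independent standard normal variables;*
2. *$0<p<1$, and $X$ is a standardized bivariate normal vector with correlation $-1<\rho<0$.*

PROOF. In both cases $Q_1$ and $Q_2$ will be linear, and

$$
Q_3(y)=\big(\max(Q_1(y),Q_2(y))-c\big)_+\,(y_1+L)_+\,(y_2+L)_+ .
$$

This is a product of nonnegative nondecreasing convex functions, so it satisfies A.3. Define the events

$$
E=\{\min(X_1,X_2)\le-L\},\qquad N_c=\{\max(Q_1(X),Q_2(X))\le c\}.
$$

Then $\{Q_3(X)\le0\}=N_c\cup E$. For $z_1,z_2\ge c$, the joint distribution function of the $Q_i(X)$ satisfies

$$
F(z_1,z_2,0)=\mathbf P(N_c\setminus E)+J(z_1,z_2),\tag{6.1}
$$

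where $J(z_1,z_2)=\mathbf P(E,\ Q_1(X)\le z_1,\ Q_2(X)\le z_2)$.

We shall find $a<b$ such that $\mathbf P(N_a)>p$ and, for all large $L$,

$$
J(a,b)=J(b,a)>J\Big(\frac{a+b}2,\frac{a+b}2\Big).\tag{6.2}
$$

This suffices. Indeed, take $L$ so large that also $\mathbf P(E)<p<\mathbf P(N_a\setminus E)$. As $c$ decreases from $a$ to $-\infty$, the first term of (6.1) decreases continuously to zero, while $J$ does not change. For a suitable $c$, therefore, $F(a,b,0)=F(b,a,0)=p$, and $F<p$ at the midpoint of these two points.

*Case 1.* Take $Q_i(y)=y_3+\varepsilon y_i$ for $i=1,2$, and $b=0$. If $\varepsilon>0$ is small and $a<0$ is close to zero, then $\mathbf P(N_a)>p$. With $\sigma=(1+\varepsilon^2)^{1/2}$,

$$
\lim_{L\to\infty}\frac{J(z_1,z_2)}{\Phi(-L)}=\Phi(z_1/\sigma)+\Phi(z_2/\sigma).
$$

To see this, condition on $X_1\le-L$. The constraint on $Q_1$ then holds with probability tending to 1, and the law of $Q_2(X)$ is unchanged. The event $X_2\le-L$ is treated symmetrically, and the overlap has probability $\Phi(-L)^2$. Since $\Phi$ is strictly convex on $(-\infty,0]$, (6.2) holds for large $L$.

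*Case 2.* Take $Q_i(y)=y_i$ for $i=1,2$. Choose $a>0$ with $\mathbf P(N_a)>p$, and let $b=a+1$. On $[a,b]^2$ we have $J(z_1,z_2)=j(z_1)+j(z_2)-j(-L)$, where

$$
j(t)=\mathbf P(X_1\le t,\ X_2\le-L),\qquad j'(t)=\phi(t)\,\Phi\Big(\frac{-L-\rho t}{\sqrt{1-\rho^2}}\Big).
$$

Since $\rho<0$ and $\phi(s)/\Phi(s)\to\infty$ as $s\to-\infty$, the logarithmic derivative of $j'$ tends to $+\infty$ uniformly on $[a,b]$ as $L\to\infty$. For large $L$, therefore, $j$ is strictly convex on $[a,b]$, and (6.2) follows. $\square$

Case 1 also shows that Theorem 2 fails for every $a=b<0$.

## 7 Application to the Nutrition Problem

In the nutrition problem of [17], $\beta_i$ is a person's requirement of nutrient $i$, and $g_i(x)$ is the amount that the diet $x$ supplies. The diet must be adequate for a proportion $p$ of the population. Information is available on the marginal distributions, but not on the correlations.

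Suppose that the dependence is described by a normal copula with nonnegative correlations. That is, $\beta_i=\psi_i(X_i)$ with $X$ as in A.1, where $\psi_i(y)$ is the $\Phi(y)$-quantile of the $i$th requirement. The marginals alone then determine a level above which the problem is convex.

**THEOREM 7** *Let $u\ge0$, let the $\psi_i$ be twice continuously differentiable with $\psi_i'>0$, and let $F$ be the distribution function of $(\psi_1(X_1),\dots,\psi_m(X_m))$. If*

$$
\psi_i''(y)+u\,\psi_i'(y)\ge0\qquad\text{for all }y>u\text{ and all }i,\tag{7.1}
$$

*then $\{F\ge\Phi(u)\}$ is convex and $F$ is concave on it, for every correlation matrix with nonnegative entries.*

*Conversely, suppose that all the $\psi_i$ equal one function $\psi$, and that this conclusion holds for every $m$ and every such correlation matrix. Then $\psi$ satisfies (7.1).*

PROOF. Assume (7.1), and put $\tilde\psi_i(y)=\psi_i(\max(y,u))$. These functions are $u$-convex. For $u=0$ this is immediate. For $u>0$, regard $\tilde\psi_i$ as a function of $w=e^{-uy}$. It is convex and decreasing up to $w=e^{-u^2}$ and constant afterwards, hence convex.

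Theorem 5, with $\kappa=u$, now applies to the distribution function $\tilde F$ of the variables $\tilde\psi_i(X_i)$. If $z_i\ge\psi_i(u)$ for all $i$, then $\tilde F(z)=F(z)$. Otherwise both values are below $\Phi(u)$. This proves the first assertion.

For the converse, fix $u<u'<y_0$ and put $c=y_0-u'$. Let $Z_0,Z_1,\dots$ be independent standard normal variables, and for large $m$ take

$$
X_i=\sqrt{1-\varepsilon_m^2}\,Z_0+\varepsilon_mZ_i,\qquad\varepsilon_m=\frac c{\sqrt{2\log m}} .
$$

Then $\max_{i\le m}X_i\to Z_0+c$ in probability. With $h=\psi^{-1}$, it follows that

$$
F(z,\dots,z)\to\Phi(h(z)-c).
$$

The limit exceeds $\Phi(u)$ on a closed interval around $z_0=\psi(y_0)$. By monotonicity, so does $F(z,\dots,z)$ for all large $m$. These functions are then concave on that interval, and so is their limit.

Differentiating twice at $z_0$ gives $h''(z_0)\le u'h'(z_0)^2$, which is equivalent to $\psi''(y_0)+u'\psi'(y_0)\ge0$. Now let $u'$ decrease to $u$. $\square$

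For a given smooth marginal law, a concavity level below 1 that works for all dimensions and all nonnegative correlations thus exists if and only if $-\psi''/\psi'$ is bounded above near $+\infty$. Unimodality is not required, and the lower tail plays no part. For uniform marginals $-\psi''/\psi'=y$, so the normal copula itself has no such level.

Theorem 5 also covers requirements built from several factors, such as body mass, need per unit of mass, and an allowance for losses. Suppose that the factors are positive parts of nonnegatively correlated normal variables. Suppose also that each requirement is a sum of products of these factors plus a residual, the vector of residuals being normal and independent of the factors. Then the diet problem is convex for every $p\ge1/2$.

It remains convex if the level $p$ is demanded simultaneously for any family of nonnegative correlation matrices. Finally, since the theorem gives concavity of $G$ itself, one may divide the population into groups of this kind, guarantee each group a level of at least $1/2$, and prescribe the proportion covered in the whole population. This is again a convex program.
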